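# The Detection Boundary for a Sparse Change in Log-Concave Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ sequences of length $T$, a small random fraction of which undergo a mean change at a common unknown time. We find the detection boundary when the noise is neither normal nor independent. The $N\times T$ noise array may have any log-concave law, plus a small white-noise component. No stationarity, mixing or decay of correlation is assumed, in time or across sequences. For $\log T\sim N^\zeta$ the boundary is $H=\log T$, where $H$ is an explicit sum of Hellinger-type distances computed from the conditional law of each sequence given the others. It follows that independent sequences are the hardest case. For vector autoregressions of any order we obtain the exact constant, which is determined neither by the covariance nor by the Fisher information.

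## 1 Introduction

We observe $N$ time series over $T$ time points and ask whether the means of a few of them change together. Methods for this problem include Sparsified Binary Segmentation (Cho and Fryzlewicz [1]) and INSPECT (Wang and Samworth [2]). Minimax rates for normal noise were found by Liu, Gao and Samworth [3]. Recent procedures allow dependent or non-normal noise (Maeng, Wang and Fryzlewicz [4]; Wang, Zhou, Liu and Feng [5]).

The theory of exact detection boundaries is narrower. It begins with Ingster [6] and Donoho and Jin [7] for independent normal observations. Cai and Wu [8] and Kotekal [9] removed normality but kept independence. Hall and Jin [10] kept normality and allowed polynomially decaying correlation, and they found independence to be the hardest case. Particular dependence structures were studied by Kotekal and Gao [11] for normal data and by Mukherjee, Mukherjee and Yuan [12] for Ising models.

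For long sequences, with $\log T\sim N^\zeta$, the search over time moves the boundary. Chan and Walther [13] found it for independent normal data. Hu, Huang, Chen and Chan [14] attained it with the sparsity likelihood score and also treated independent Poisson data. Huang [15] gave sufficient conditions for detection in independent normal sequences with known temporal covariance. That paper lists normality and independence across sequences as its limitations, and asks about higher-order autoregressions.

In this work we remove both assumptions at once and prove matching upper and lower bounds. They are replaced by a shape condition, log-concavity. This permits strong common factors, long memory, unit roots and nonlinear interactions among all the sequences. The answer is nevertheless a sum over sequences: each contributes what it would if all the others were known to be unchanged.

The difficulty is that the other sequences are not known to be unchanged. Their changes disturb every conditional law, and the data contain no independent blocks or replicates. Our main tool compares how well a hypothetical further change could be recognized under the null and under the alternative. It is harder to recognize under the alternative. If the two laws were close, optimal transport would carry the best rule from one to the other with too small a loss.

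The paper is organized as follows. Section 2 introduces the model, the index and the test. Section 3 states the boundary. Section 4 evaluates it for vector autoregressions. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Log-concave model with general dependence structure and change-point detection

Let $X^n_t=\mu^n_t+W^n_t$ for $1\le n\le N$ and $1\le t\le T$. We regard arrays as vectors in $\mathbb R^{NT}$, with Euclidean norm $|\cdot|$. The noise has a known law $P$ of the form
$$W=W^\circ+\sigma Z,\qquad W^\circ \text{ log-concave},\quad Z\sim N(0,\mathrm{Id}) \text{ independent of } W^\circ. \tag{1}$$
The law of $W^\circ$ is otherwise arbitrary and may be degenerate. Examples are all linear filters of independent normal, Laplace, logistic or uniform variables, all Gibbs fields with convex energy, and uniform laws on convex bodies. Let $p$ be the density of $W$.

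Under the null hypothesis $\mu=0$; unknown baselines are treated in Remark 1. A change has a profile $s=(s_1,\dots,s_h)$ and a location $\tau\in\{0,\dots,T-h\}$. Let $x_n=x_{\tau n}$ be the array equal to $s$ in sequence $n$ at times $\tau+1,\dots,\tau+h$, and zero elsewhere. Let $\mathcal D=\{1\}$ for one-sided changes and $\mathcal D=\{-1,1\}$ for two-sided changes. Under the alternative $Q_\tau$, the mean is
$$\theta=\sum_{n=1}^N b_nx_n . \tag{2}$$
Here the $b_n$ are independent of each other and of $W$. Each takes every value in $\mathcal D$ with probability $\varepsilon$ and is zero otherwise.

For $j=(n,\delta)$ with $\delta\in\mathcal D$, write $x_j=\delta x_n$ and
$$L_j(w)=\frac{p(w-x_j)}{p(w)} .$$
This is the likelihood ratio for a change in sequence $n$, conditional on all the other sequences. Define the index
$$H_\tau=\sum_j E\,k\big(\varepsilon L_j(W)\big),\qquad k(z)=\frac{z^2}{1+z}. \tag{3}$$
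Up to constant factors and an additive $O(N\varepsilon^2)$, it is the sum over sequences of the mean squared Hellinger distance between the conditional law and its $\varepsilon$-contamination.

The score at location $\tau$ is $\ell_\tau=\log(dQ_\tau/dP)(X)$. To avoid knowing $\varepsilon$ and $s$, suppose only that $h\le a$ and $|s|/\sigma\le a$ for a known $a\ge2$. Let $\mathcal G$ be the grid of pairs $(\varepsilon',s')$ in which $\varepsilon'\in(0,\frac18]$ is a multiple of $N^{-2}$, and $s'$ has length at most $a$ and entries in $[-a\sigma,a\sigma]$ that are multiples of $\sigma/(aN)$. The *likelihood scan* rejects when
$$\max_{(\varepsilon',s')\in\mathcal G}\ \max_\tau\ \ell_\tau^{\,\varepsilon',s'}\ \ge\ 2\log T. \tag{4}$$

## 3 The detection boundary

We work in the sparse mixture regime of [14] and [15]. As $N\to\infty$,
$$\log T\sim N^\zeta,\quad 0<\zeta<1,\qquad \varepsilon=N^{-\beta},\quad \tfrac{1-\zeta}2<\beta<1-\zeta,\qquad a=N^{o(1)}. \tag{5}$$
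In particular $\sigma$ may tend to zero faster than any power of $1/\log N$.

**Theorem 1.** *Assume (1), (2) and (5), and fix $c>0$.*

i. *If $\min_\tau H_\tau\ge N^{c}\log T$, then the likelihood scan achieves*
$$P(\text{Type I error})+\max_\tau Q_\tau(\text{Type II error})\to0 .$$

ii. *If $\max_\tau H_\tau\le N^{-c}\log T$, then every test has*
$$P(\text{Type I error})+\frac1{T-h+1}\sum_\tau Q_\tau(\text{Type II error})\ge1-o(1).$$

Theorem 1 rests on the following finite-sample result, which does not involve $T$. With $T=h=1$ it also covers the sparse mixture problem of [7] and [10] for a single dependent vector. Throughout, $C$ denotes a universal constant that may vary from line to line.

**Theorem 2.** *Assume (1) and (2), with $1/N\le\varepsilon\le1/8$ and $\max(2,|s|/\sigma)\le a$. Let $A=a^2+\log N$. Then for each $\tau$:*

i. *$\mathrm{KL}(Q_\tau\|P)\le CA^2H_\tau$.*

ii. *If $H_\tau\ge A^{24}(1+N\varepsilon^2)$, then $Q_\tau(\ell_\tau\le H_\tau/A^{9})\le C/A$.*

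We have not optimized the powers of $A$. The next result extends the finding of Hall and Jin to the whole class (1).

**Corollary 1.** *Let $H_\tau^{\rm ind}$ be the index when the sequences are made independent, each keeping its own law. Then $H_\tau\ge H_\tau^{\rm ind}$. Hence if Theorem 1 i applies to the independent sequences, it applies to every joint law of the form (1) with these marginal laws.*

REMARKS.

1. Suppose $\mu$ contains an unknown element of a fixed subspace $\mathcal N$, such as baselines or trends. Then the boundary in Theorem 1 holds with $H_\tau$ computed from the projection of the data onto $\mathcal N^\perp$. To see this, add to $W^\circ$ an isotropic normal vector in $\mathcal N$, which preserves (1). As its variance grows, the experiment approaches, in total variation, the projected data together with an independent ancillary. Each term of (3) is Lipschitz in total variation. The added vector also serves as the prior on $\mathcal N$ in part ii.

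2. Log-concavity cannot simply be dropped. Let the noise be $Z$ with probability $\frac12$, and otherwise $Z$ plus a change (2) at a uniform location. Then the two error probabilities of any test sum to at least $\frac12$. Yet in each window the noise is white with probability $1-O(h/T)$. So $H_\tau$ is at least its white-noise value minus $o(1)$, and can be of order $N^{1-\beta}$.

## 4 Change-point detection under a vector autoregression

Let the columns of the noise satisfy
$$\mathbf W_t=\Phi_1\mathbf W_{t-1}+\dots+\Phi_\nu\mathbf W_{t-\nu}+\mathbf e_t,\qquad \mathbf W_t=0\text{ for }t\le0. \tag{6}$$
The order $\nu$ is fixed and the $N\times N$ matrices $\Phi_i$ have bounded operator norms. Stationarity is not required. The $\mathbf e_t$ are i.i.d. with density $f$. Each is the sum of an arbitrary log-concave vector and an independent $N(0,\sigma_0^2\mathrm{Id})$ vector, with $\sigma_0>0$ fixed.

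Let $s_t=\Delta$ be fixed and let $h\sim r\log N$ for some $r>0$. Let $d_n$ be the $n$th column of $\Delta(\mathrm{Id}-\sum_i\Phi_i)$, and for $j=(n,\delta)$ put
$$J_j(\alpha)=\log E\Big[\Big(\frac{f(\mathbf e_1-\delta d_n)}{f(\mathbf e_1)}\Big)^{\alpha}\Big].$$

**Corollary 2.** *Under (5) and (6), uniformly in $\tau$,*
$$H_\tau=N^{o(1)}\sum_j\min_{1\le\alpha\le2}N^{\,rJ_j(\alpha)-\alpha\beta}. \tag{7}$$
*Suppose further that $J_j\to J$ uniformly in $j$ and $\alpha\in[1,2]$, with $J>0$ on $(1,2]$. Then the change is detectable when $r>r^*$ and undetectable when $r<r^*$, where*
$$r^*=\sup_{1<\alpha\le2}\frac{\alpha\beta-1+\zeta}{J(\alpha)}. \tag{8}$$

Formula (8) has the same form as the Poisson constant of [14]. For normal innovations with covariance $\Sigma$ and $d_n'\Sigma^{-1}d_n\to\iota$, it gives $r^*=2\rho_Z(\beta,\zeta)/\iota$, with $\rho_Z$ the constant of [14] and [15].

For other innovations the boundary need not be a rescaling of $\rho_Z$. Let $f_0$ be the standard Laplace density convolved with $N(0,\sigma_0^2)$, and let $\mathcal I$ be its Fisher information. Take $\Phi_i=0$, and let $\mathbf e_t$ be an orthogonal matrix $O$ times a vector with i.i.d. coordinates from $f_0$. Neither the covariance nor the Fisher information matrix depends on $O$.

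If $O=\mathrm{Id}$, then $J(2)\le\Delta$ because $\log f_0$ is 1-Lipschitz, so $r^*\ge(2\beta-1+\zeta)/\Delta$. If the entries of $O$ tend to zero uniformly, a second-order expansion gives $J(\alpha)=\alpha(\alpha-1)\mathcal I\Delta^2/2$, so $r^*=2\rho_Z/(\mathcal I\Delta^2)$. For large $\Delta$ these two boundaries are far apart.

## 5 Discussion

Theorem 1 locates the boundary up to a factor $N^{o(1)}$ in $H_\tau$. As Corollary 2 shows, this is enough to give the exact constant in the duration of the change.

Several limitations remain. The noise law is known, as the covariance is in [15]. The change has finite duration and affects a random set of sequences; a set chosen adversarially can be harder to detect, because changes in dependent sequences can mask each other. The likelihood scan sums over all configurations of changes, and we do not give an efficient algorithm. Finally, we do not know whether the white-noise component in (1) can be replaced by an upper bound on the Hessian of $-\log p$.

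## 6 Appendix

### 6.1 Notation and lemmas

Rescale so that $\sigma=1$, and fix $\tau$. The $x_n$ are orthogonal with norm at most $a$. Hence, writing $\|\cdot\|$ for the Hilbert–Schmidt norm,
$$\sum_j|Mx_j|^2\le2a^2\|M\|^2\quad\text{for every matrix }M. \tag{9}$$

We shall vary the white-noise level. At level $v\ge\frac12$, let $W=W^\circ+\sqrt v\,Z$, with density $p$ and ratios $L_j$. Put $\phi(z)=z/(1+z)$ and
$$\kappa_j=E\,k(\varepsilon L_j(W)),\qquad H(v)=\sum_j\kappa_j,\qquad H^\circ(v)=\sum_jE\,\phi(\varepsilon L_j(W))^2\le H(v).$$
Write $H=H(1)=H_\tau$. By Jensen's inequality $\kappa_j\ge\varepsilon^2/2$. Let $Y=W+\theta$ have density $q$, and put
$$\psi=\log(q/p),\qquad I=E|\nabla\psi(Y)|^2 .$$

We use four known facts.

**(F1)** Convolution preserves log-concavity, and any density convolved with $N(0,v\,\mathrm{Id})$ has negative log-Hessian at most $\mathrm{Id}/v$. Thus $0\preceq-\nabla^2\log p\preceq\mathrm{Id}/v$ and $-\nabla^2\log q\preceq\mathrm{Id}/v$. Consequently $\log L_j$ is $(a/v)$-Lipschitz and $\psi$ is Lipschitz.

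**(F2)** If $-\nabla^2\log\pi\succeq\lambda\,\mathrm{Id}$, then $\mathrm{Var}_\pi G\le\lambda^{-1}E_\pi|\nabla G|^2$ (Brascamp and Lieb [16]).

**(F3)** Let $p$ be log-concave and let $G$ be bounded and Lipschitz. If $|E_p\langle\nabla G,F\rangle|\le M(E_p\|\nabla F\|^2)^{1/2}$ for every locally Lipschitz vector field $F\in L^2(p)$, then $\mathrm{Var}_pG\le M^2$. This is the $H^{-1}$ inequality of Barthe and Klartag [17, Proposition 10], written in dual form.

**(F4)** If densities $p$ and $p'$ both solve $\partial_v=\frac12\Delta$, then de Bruijn's identity gives
$$\frac d{dv}\int p\,\Gamma(p'/p)=-\frac12\int p\,\Gamma''(p'/p)\,|\nabla(p'/p)|^2 .$$
We use it with $\Gamma(z)=z\log z$ and $\Gamma(z)=k(\varepsilon z)$. The integration by parts is justified because our densities have exponential tails and their log-ratios are Lipschitz with bounded Hessian.

**Lemma 1.** *If $p$ is log-concave and $F$ is locally Lipschitz, scalar or vector valued, then*
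$$\int\min\{p(w),p(w-x)\}\,|F(w)-F(w-x)|^2\,dw\le E_p|\nabla F\,x|^2 .$$

PROOF. We have $|F(w)-F(w-x)|^2\le\int_0^1|\nabla F(w-rx)\,x|^2dr$ for almost every $w$. Log-concavity gives $\min\{p(w),p(w-x)\}\le p(w-rx)$. Integrate over $w$. $\square$

**Lemma 2.** *For $v\ge\frac12$, $\;0\le-H'(v)\le(a/v)^2H^\circ(v)$. Moreover $H(a^2)\le6N\varepsilon^2$.*

PROOF. Since $k''(z)=2/(1+z)^3$, (F4) gives
$$-H'(v)=\sum_jE\frac{z_j^2\,|\nabla\log L_j|^2}{(1+z_j)^3},\qquad z_j=\varepsilon L_j .$$
The first claim follows from (F1). Convolution does not increase the $\chi^2$ divergence, so $EL_j^2\le e^{a^2/v}$. The second claim follows from $k(z)\le z^2$. $\square$

**Lemma 3.** *Let $\theta$ have rate $\varepsilon'\le\varepsilon$, with $H(v)$ still computed at $\varepsilon$. For $j=(n,\delta)$ let $Y_n=Y-b_nx_n$ and $D_j=\psi(Y_n+x_j)-\psi(Y_n)$. Then*
$$\varepsilon\sum_jED_j^2\le C\big(a^2I+A^2H(v)\big),\qquad \varepsilon\sum_jE|D_j|\le C\big(a\sqrt{H(v)I}+AH(v)\big).$$

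PROOF. The law of $Y_n$ is that of $Y$ given $b_n=0$, so its density is at most $2q$. Let $I_j=E\langle\nabla\psi(Y_n),x_j\rangle^2$. By (9), $\sum_jI_j\le4a^2I$.

Let $\Lambda=p(W)/p(W+x_j)$ and $\mathcal E=\{\varepsilon\Lambda>1\}$. A change of variables shows that $\kappa_j=\varepsilon E\phi(\varepsilon\Lambda)$. Hence
$$\varepsilon\Pr(\mathcal E)\le2\kappa_j,\qquad \varepsilon^2E[1\vee\Lambda;\mathcal E^c]\le\varepsilon^2+2\kappa_j\le4\kappa_j .$$
Lemma 1, applied conditionally on $\theta-b_nx_n$, gives $E[D_j^2/(1\vee\Lambda)]\le I_j$. Therefore
$$\varepsilon E[D_j^2;\mathcal E^c]\le I_j,\qquad \varepsilon E[|D_j|;\mathcal E^c]\le2\sqrt{\kappa_jI_j}, \tag{10}$$
the second by Cauchy–Schwarz.

To treat $\mathcal E$, let $\xi(y)=\psi(y+x_j)-\psi(y)-\langle\nabla\psi(y),x_j\rangle$. By (F1) and $v\ge\frac12$,
$$-a^2\le\xi(y)\le a^2+\log\frac{q(y+x_j)}{q(y)}-\langle\nabla\log q(y),x_j\rangle\le2a^2+\log\frac{q(y+x_j)\,q(y-x_j)}{q(y)^2}.$$
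Thus $Ee^{\xi(Y)/2}\le e^{a^2}$ by Cauchy–Schwarz, and $Ee^{|\xi(Y_n)|/2}\le4e^{a^2}$. It follows that
$$E[\xi(Y_n)^2;|\xi(Y_n)|>4A]\le Ce^{a^2-A}=C/N\le C\varepsilon .$$
So $\varepsilon E[\xi(Y_n)^2;\mathcal E]\le32A^2\kappa_j+C\varepsilon^2\le CA^2\kappa_j$. This gives
$$\varepsilon E[D_j^2;\mathcal E]\le2I_j+CA^2\kappa_j,\qquad \varepsilon E[|D_j|;\mathcal E]\le\sqrt{2\kappa_j}\,\big(2I_j+CA^2\kappa_j\big)^{1/2}. \tag{11}$$
Sum (10) and (11) over $j$. $\square$

**Lemma 4.** *Let $\chi=\phi^2$ and $z_j=\varepsilon L_j$, and define*
$$G(w)=\sum_j\Big[\chi(z_j(w))-z_j(w)\chi'(z_j(w))+\varepsilon\chi'\big(z_j(w+x_j)\big)\Big].$$
*For $v\ge1$, $EG(W)=H^\circ(v)$ and $\mathrm{Var}\,G(W)\le32a^4H^\circ(v)$.*

PROOF. After the substitution $w\mapsto w-x_j$, the last two terms have opposite means. The same substitution gives
$$E\langle\nabla G,F\rangle=\sum_j\int p\,z_j^2\chi''(z_j)\,\big\langle\nabla\log L_j,\ F(w-x_j)-F(w)\big\rangle\,dw .$$
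Here $\chi''(z)=2(1-2z)/(1+z)^4$, so $z^2|\chi''(z)|\le4\phi(z)^2$. Also $\phi(z_j)^4/\min(1,L_j)\le\phi(z_j)^2$. By Cauchy–Schwarz, Lemma 1 and (9),
$$|E\langle\nabla G,F\rangle|\le4a\sum_j\big(E\phi(z_j)^2\big)^{1/2}\big(E|\nabla F\,x_j|^2\big)^{1/2}\le4a\big(2a^2H^\circ(v)\,E\|\nabla F\|^2\big)^{1/2}.$$
Since $G$ is bounded and Lipschitz, (F3) applies. $\square$

The next lemma combines Caffarelli's theorem with the transport argument of Talagrand [18] and Cordero-Erausquin [19].

**Lemma 5.** *Let $R\ge1$. Let $\pi$ and $\tilde q$ be smooth positive densities with finite second moments, such that*
$$(2R^2)^{-1}\mathrm{Id}\preceq-\nabla^2\log\pi\preceq2\,\mathrm{Id},\qquad -\nabla^2\log\tilde q\preceq2\,\mathrm{Id}.$$
*Then there is a $C^1$ map $S(y)=y+F(y)$ carrying $\tilde q$ to $\pi$ with*
$$E_{\tilde q}\|\nabla F\|^2\le8R^2\,\mathrm{KL}(\tilde q\|\pi).$$

PROOF. Let $S$ be the Brenier map. Between smooth positive densities on Euclidean space it is a $C^1$ diffeomorphism [20, Corollary 5]. Caffarelli's theorem ([21]; see [22, Theorem 1]) says that $S$ is $\sqrt{\lambda_1/\lambda_2}$-Lipschitz if the negative log-Hessian of the source is at most $\lambda_1$ and that of the target is at least $\lambda_2$. So $\nabla S$ is symmetric with eigenvalues in $(0,2R]$.

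Put $U=-\log\pi$. By a change of variables, the convexity of $U$, and integration by parts,
$$\begin{aligned}\mathrm{KL}(\tilde q\|\pi)&=E_\pi\big[U(S^{-1}w)-U(w)-\log\det\nabla S^{-1}\big]\\&\ge E_\pi\big[\langle\nabla U,S^{-1}w-w\rangle-\log\det\nabla S^{-1}\big]\\&\ge E_\pi\big[\mathrm{tr}(\nabla S^{-1}-\mathrm{Id})-\log\det\nabla S^{-1}\big].\end{aligned}$$
The last step uses a cutoff and Fatou's lemma, since the trace is bounded below. The final expression equals $E_{\tilde q}\sum_i(\lambda_i^{-1}-1+\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\nabla S$. For $0<\lambda\le2R$ we have $\lambda^{-1}-1+\log\lambda\ge(\lambda-1)^2/(8R^2)$. $\square$

### 6.2 Proof of Theorem 2 i

We raise the rate of changes and the noise level together, so that the information created by the first is dissipated by the second. Let $\eta=1/(8a^2)$. By Lemma 2, $H(v)\le eH$ for $1-2\eta\le v\le1$.

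For $r\in[0,1]$, let $K(r)=\mathrm{KL}(q\|p)$ at rate $\varepsilon'=r\varepsilon$ and level $v=1-2\eta+r\eta$. Then $K(0)=0$. The derivative of $\mathrm{KL}(q\|p)$ in $\varepsilon'$ is $\sum_jED_j$, and by (F4) its derivative in $v$ is $-I/2$. Lemma 3 gives
$$K'(r)\le Ca\sqrt{HI}+CAH-\tfrac\eta2I\le C(a^2/\eta+A)H\le CA^2H .$$
Further convolution cannot increase the divergence. Hence, at rate $\varepsilon$,
$$\mathrm{KL}(q\|p)\le CA^2H\quad\text{at every level }v\ge1-\eta. \tag{12}$$
Taking $v=1$ completes the proof. $\square$

### 6.3 Proof of Theorem 2 ii

We may assume that $A$ exceeds a large universal constant, since otherwise the claim is trivial. Steps 1–3 prepare a conditional problem to which Lemma 5 applies. Step 4 is the main inequality. Steps 5 and 6 turn it into a bound on the score.

**Step 1: choice of noise level.** By Lemma 2,
$$\int_1^{a^2}H^\circ(v)\,dv\ge\frac{H-6N\varepsilon^2}{a^2}\ge\frac H{2a^2}.$$
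Since $H^\circ(v)\le H$, the set of $v\in[1,a^2]$ with $H^\circ(v)\ge H/(4a^4)$ has measure at least $1/(4a^2)$. By (F4) and (12), $\int_1^\infty I\,dv\le CA^2H$. So we can fix $v\ge1$ such that
$$H^\circ:=H^\circ(v)\ge\frac H{4A^2},\qquad I\le CA^3H. \tag{13}$$
All quantities below are taken at this level.

**Step 2: conditioning on a blurred copy.** This device is the one underlying stochastic localization (Eldan [23]). Let $R^2=1000a^2A$ and $\tilde Y=Y+RZ'$, with $Z'$ an independent standard normal vector. Let $\pi$ and $\tilde q$ be the conditional densities of $W$ and $Y$ given $\tilde Y$. Let $\gamma$ be the $N(0,R^2\mathrm{Id})$ density, and put
$$e_j(z)=\exp\Big(\frac{\langle z,x_j\rangle}{R^2}-\frac{|x_j|^2}{2R^2}\Big),\qquad m_n=1+\varepsilon\sum_{\delta\in\mathcal D}(e_{(n,\delta)}-1).$$
Because the $x_n$ are orthogonal, $\theta+RZ'$ has density $\gamma\prod_nm_n$. Therefore
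$$\pi(w)\propto p(w)\,\gamma(\tilde Y-w)\prod_nm_n(\tilde Y-w),\qquad \tilde q(y)\propto q(y)\,\gamma(\tilde Y-y). \tag{14}$$
Both have the same normalizing constant, the density of $\tilde Y$.

Given $\tilde Y$ and $W=w$, the $b_n$ are independent. Their probabilities are $\rho_n(\delta|w)=\varepsilon(e_{(n,\delta)}/m_n)(\tilde Y-w)$, which depend on $w$ only through $\langle w,x_n\rangle$.

The negative log-Hessian of $\gamma\prod_nm_n$ is $R^{-2}\mathrm{Id}-R^{-4}\mathrm{Cov}(\theta\,|\,\theta+RZ')$, and this covariance is at most $a^2\mathrm{Id}$. With (F1), this shows that $\pi$ and $\tilde q$ satisfy the hypotheses of Lemma 5.

Let $\tilde L_j(w)=\pi(w-x_j)/\pi(w)$. Its logarithm is $2a$-Lipschitz. Let
$$\Gamma_n=\{w:|\langle\tilde Y-w,x_n\rangle|\le R^2/10\}.$$
Take $w\in\Gamma_n$, $j=(n,\delta)$ and $0\le r\le1$. At the point $\tilde Y-w+rx_j$, the functions $e_{(n,\pm1)}$ and $m_n$ lie in $[e^{-0.115},e^{0.115}]$. Hence
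$$\frac\varepsilon2\le\rho_n(\delta\,|\,w-rx_j)\le2\varepsilon,\qquad\rho_n(0\,|\,w-rx_j)\ge1-4\varepsilon\ge\frac12,\qquad\frac12\le\frac{\tilde L_j(w)}{L_j(w)}\le2. \tag{15}$$
Finally let
$$B=\sum_j\big[\pi(w\notin\Gamma_n)+\pi(w+x_j\notin\Gamma_n)\big].$$
Since $\tilde Y-W=\theta+RZ'$, the normal tail bound gives $EB\le8Ne^{-3A}\le C/A$.

**Step 3: the index survives conditioning.** By Lemma 4, (13), and the inequalities of Chebyshev and Markov, with probability at least $1-C/A$ we have
$$B\le1,\qquad E[G(W)\,|\,\tilde Y]\ge H^\circ/2. \tag{16}$$
Fix such a value of $\tilde Y$ until the end of Step 5. For $u\in[\varepsilon,1]$ and $i=2,3$, put
$$M_i(u)=\sum_j\int_{\Gamma_n}\pi\,\phi(u\tilde L_j)^i,\qquad\mathcal H=M_2(\varepsilon).$$
Dropping the nonpositive middle term of $G$ gives
$$E[G(W)\,|\,\tilde Y]\le\sum_j\int\pi\,\big[\chi(\varepsilon L_j)+\varepsilon\tilde L_j\,\chi'(\varepsilon L_j)\big]\le20\mathcal H+B .$$
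On $\Gamma_n$ we used (15) and $z\chi'(z)\le2\chi(z)$. Off $\Gamma_n$ we used $\chi,\chi'\le1$. Thus
$$\mathcal H\ge H^\circ/50\ge H/(200A^2). \tag{17}$$

**Step 4: transporting the best rule.** Let $K=\mathrm{KL}(\tilde q\|\pi)$, and take $S$ and $F$ from Lemma 5. Fix $u\in[\varepsilon,1]$ and $j=(n,\delta)$. Write $x=x_j$, $z=u\tilde L_j$ and $g=\phi(z)$. Then $g$ is the best rule, under squared error and prior odds $u$, for recognizing a shift by $x$ in noise of law $\pi$.

Since $S(Y)$ has conditional law $\pi$, and $g^2+z(1-g)^2=g$,
$$\int\pi g=E\Big[g(S(Y))^2+u\big(1-g(S(Y)+x)\big)^2\ \Big|\ \tilde Y\Big]. \tag{18}$$
We bound the right side from below. For a configuration $b'=(b_m)_{m\ne n}$, put
$$\theta'=\sum_{m\ne n}b_mx_m,\qquad\rho(w)=\prod_{m\ne n}\rho_m(b_m|w),\qquad\tilde g(w)=g(S(w+\theta')),$$
$$d(w)=|F(w+\theta')-F(w-x+\theta')|,\qquad\omega(w)=e^{-4a\,d(w)} .$$
The weight $\rho$ is constant along the direction $x$, and $\sum_{b'}\rho=1$. The points $S(w-x+\theta')+x$ and $S(w+\theta')$ are at distance $d(w)$, and $\log(1-g)$ is $2a$-Lipschitz. Hence
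$$\big(1-g(S(w-x+\theta')+x)\big)^2\ge\omega(w)\,(1-\tilde g(w))^2 .$$

In (18), keep the first term on $\{b_n=0\}\cup\{b_n=\delta\}$ and the second term on $\{b_n=0\}$. In the last two of these three contributions, substitute $w\mapsto w-x$. We obtain
$$\int\pi g\ \ge\ \sum_{b'}\int_{\Gamma_n}\rho\,\big[A_1\tilde g^2+A_2(1-\tilde g)^2\big]\ \ge\ \sum_{b'}\int_{\Gamma_n}\rho\,\frac{A_1A_2}{A_1+A_2}, \tag{19}$$
where
$$A_1=\pi(w)\rho_n(0|w)+\pi(w-x)\rho_n(\delta|w-x),\qquad A_2=u\,\omega\,\pi(w-x)\rho_n(0|w-x).$$
The second term of $A_1$ comes from a real change in sequence $n$. It is the source of the gain.

Let $c=\frac\varepsilon{2u}\min(z,1)$, so that $\frac\varepsilon{2u}g\le c\le\frac12$. By (15) and $\omega\le1$,
$$A_1\ge(1-4\varepsilon)\,\omega\pi\,(1+c),\qquad A_2\ge(1-4\varepsilon)\,\omega\pi z .$$
Moreover
$$\frac{(1+c)z}{1+c+z}=g+\frac{cz^2}{(1+z)(1+c+z)}\ge g+\frac\varepsilon{3u}g^3 .$$
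Using $1-\omega\le4ad$, we get
$$\frac{A_1A_2}{A_1+A_2}\ge\pi\Big[g+\frac\varepsilon{3u}g^3-8\varepsilon g-8a\,g\,d\Big].$$
Substitute this into (19). The leading terms cancel on $\Gamma_n$, and $\int\pi g\le u$, so
$$\frac\varepsilon{3u}\int_{\Gamma_n}\pi g^3\le\pi(\Gamma_n^c)+8\varepsilon u+8a\sum_{b'}\int_{\Gamma_n}\rho\,\pi\,g\,d. \tag{20}$$

Now $g^2/\min(1,\tilde L_j)\le g^2+u^2$. By Cauchy–Schwarz, the last sum is at most
$$\Big(\int_{\Gamma_n}\pi g^2+u^2\Big)^{1/2}\Big(\sum_{b'}\int_{\Gamma_n}\rho\,\min\{\pi(w),\pi(w-x)\}\,d^2\Big)^{1/2}.$$
For $w\in\Gamma_n$ and $0\le r\le1$, log-concavity of $\pi$ and (15) give
$$\min\{\pi(w),\pi(w-x)\}\le2\pi(w-rx)\,\rho_n(0|w-rx).$$
As in Lemma 1, the sum in the second bracket is therefore at most $2E_{\tilde q}|\nabla F\,x|^2$. Summing (20) over $j$ and using (9) and Lemma 5,
$$\frac\varepsilon{3u}M_3(u)\le B+16N\varepsilon u+Ca^2R\sqrt{(M_2(u)+2Nu^2)\,K}. \tag{21}$$

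**Step 5: choice of $u$.** Since $\phi(uL)/u$ decreases in $u$, we have $(\varepsilon/u)^2M_2(u)\le\mathcal H$. Multiplying (21) by $\varepsilon/u\le1$ gives
$$\tfrac13(\varepsilon/u)^2M_3(u)\le1+16N\varepsilon^2+Ca^2R\sqrt{(\mathcal H+2N\varepsilon^2)\,K}. \tag{22}$$

Let $u$ range over $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$, a set with at most $2A$ elements. For each $L\ge1$, some such $u$ satisfies
$$(\varepsilon/u)^2\phi(uL)^3\ge\phi(\varepsilon L)^2/27 .$$
Indeed, take $u=\varepsilon$ if $\varepsilon L\ge\frac12$, and otherwise take $u$ with $\frac12\le uL<1$. Values $\tilde L_j<1$ contribute at most $2N\varepsilon^2$ to $\mathcal H$. Hence some $u$ has
$$(\varepsilon/u)^2M_3(u)\ge(\mathcal H-2N\varepsilon^2)/(54A).$$
By (17), $\mathcal H\ge A^{22}(1+N\varepsilon^2)/200$. So (22) yields $\mathcal H/A\le Ca^2R\sqrt{\mathcal HK}$, and therefore
$$K\ge\frac{\mathcal H}{CA^2a^4R^2}\ge\frac H{CA^8}\qquad\text{on the event (16).} \tag{23}$$

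**Step 6: concentration of the score.** By (14),
$$K=E[\psi(Y)-\Xi\,|\,\tilde Y],\qquad\Xi=\sum_n\log m_n(RZ').$$
The variables $m_n(RZ')$ are independent and at least $\frac12$, with mean 1 and variance at most $\varepsilon^2$. Since $|\log m-(m-1)|\le(m-1)^2$ for $m\ge\frac12$, we get $E|\Xi|\le2(1+N\varepsilon^2)$.

Let $\bar\psi(w)=E\psi(w+\theta)$. The Efron–Stein inequality gives
$$E\big(\psi(Y)-\bar\psi(W)\big)^2\le\varepsilon\sum_jED_j^2 .$$
Applying (F2) to $\pi$ gives $E\,\mathrm{Var}(\bar\psi(W)\,|\,\tilde Y)\le2R^2I$. The conditional mean minimizes squared error, so by Lemma 3 and (13),
$$E\big(\psi(Y)-E[\psi(Y)|\tilde Y]\big)^2\le2\varepsilon\sum_jED_j^2+4R^2I\le CA^5H .$$
Combining these bounds with (23), with probability at least $1-C/A$,
$$\psi(Y)\ge\frac H{CA^8}-A(1+N\varepsilon^2)-A^3\sqrt H\ge\frac{2H}{A^9}.$$

Consider the randomized test that adds $N(0,(v-1)\mathrm{Id})$ noise to $X$ and rejects when $\psi\ge2H/A^9$. Its size is at most $e^{-2H/A^9}$ by Markov's inequality, and its Type II error is at most $C/A$. Hence
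$$Q_\tau(\ell_\tau\le H/A^9)\le C/A+e^{H/A^9}e^{-2H/A^9}\le C/A. \qquad\square$$

### 6.4 Proof of Theorem 1

Under (5), $A=N^{o(1)}$ and $N\varepsilon^2=o(\log T)$.

PROOF OF THEOREM 1 i. The grid has $\exp(N^{o(1)})=T^{o(1)}$ elements. By Markov's inequality the Type I error of (4) is at most $T^{1+o(1)}T^{-2}\to0$.

Fix $\tau$. Choose a grid point with $|\varepsilon-\varepsilon'|\le N^{-2}$ and $|s-s'|\le1/N$, and let $Q'$ and $\ell'$ be its law and score. The total variation distance between $Q_\tau$ and $Q'$ is at most $2/N+N^{-1/2}$.

For large $N$, the event $\{\ell_\tau>H_\tau/A^9\}$ has $P$-probability at most $T^{-3}$. By Theorem 2 ii it has probability $1-o(1)$ under $Q_\tau$, and hence under $Q'$. Therefore
$$Q'(\ell'<2\log T)\le o(1)+T^2\,T^{-3}\to0 .$$
The same then holds under $Q_\tau$, uniformly in $\tau$. $\square$

PROOF OF THEOREM 1 ii. Let $\Psi(X)\in[0,1]$ be any test, and put $f(y)=E\Psi(y+\sqrt\eta Z)$ with $\eta=1/(8a^2)$. Then $0\le f\le1$ and $|\nabla f|^2\le1/\eta$. The rejection probability of $\Psi$ at level 1 is the mean of $f$ at level $1-\eta$. In the rest of this proof $P$ and $Q_\tau$ refer to level $1-\eta$, with data $Y$ and log-likelihood ratio $\psi_\tau$.

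Since $E_{Q_\tau}\psi_\tau^+\le\mathrm{KL}(Q_\tau\|P)+1$, (12) gives, uniformly in $\tau$,
$$Q_\tau\big(e^{\psi_\tau}>T^{1/8}\big)\le\frac{8(CA^2H_\tau+1)}{\log T}\to0 .$$

Let $\mathcal F_\tau$ be generated by $Y+T^{1/8}Z'$ and by the columns of $Y$ outside the window $\{\tau+1,\dots,\tau+h\}$. Put $f_\tau=E_P[f\,|\,\mathcal F_\tau]\in[0,1]$. The change does not affect the outside columns, and $|\theta|\le a\sqrt N$. So on $\mathcal F_\tau$ the laws $P$ and $Q_\tau$ are within total variation $a\sqrt N\,T^{-1/8}=o(1)$.

Under $P$, the conditional law of the window given $\mathcal F_\tau$ has negative log-Hessian at least $T^{-1/4}\mathrm{Id}$. Let $\nabla_\tau$ denote the gradient in the window's coordinates. By (F2), $E_P(f-f_\tau)^2\le T^{1/4}E_P|\nabla_\tau f|^2$. Consequently
$$E_{Q_\tau}f-E_Pf\le o(1)+E_{Q_\tau}(f-f_\tau)\le o(1)+T^{1/8}E_P|f-f_\tau|\le o(1)+T^{1/4}\big(E_P|\nabla_\tau f|^2\big)^{1/2}.$$
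Each column lies in at most $h$ windows, so $\sum_\tau|\nabla_\tau f|^2\le h/\eta\le8a^3$. The average over $\tau$ of the last term is thus $O(a^{3/2}T^{-1/4})\to0$. So the average power of $\Psi$ exceeds its size by at most $o(1)$. $\square$

### 6.5 Proofs of the corollaries

PROOF OF COROLLARY 1. Marginals and products of log-concave laws are log-concave, so the independent version satisfies (1). Its ratio for $j=(n,\delta)$ is the conditional expectation of $L_j(W)$ given the $n$th sequence. Since $k$ is convex, Jensen's inequality gives $H_\tau\ge H^{\rm ind}_\tau$. $\square$

PROOF OF COROLLARY 2. Here constants may depend on $\nu$, $\Delta$, $\sigma_0$ and the bound on the $\Phi_i$. Write (6) as $\mathcal AW=\mathbf e$, where $\mathcal A$ is invertible with bounded operator norm. The normal part of $W$ has covariance $\sigma_0^2(\mathcal A'\mathcal A)^{-1}\succeq\sigma^2\mathrm{Id}$ for a fixed $\sigma>0$. Hence (1) holds, and we may take $a=O(\log N)$.

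Let $\mathbf y_t$ be the columns of $\mathcal Ax_j$. Then $L_j(W)=\prod_t\lambda_t$ with independent factors $\lambda_t=f(\mathbf e_t-\mathbf y_t)/f(\mathbf e_t)$. We have $\mathbf y_t=\delta d_n$ at $h-\nu$ times. At most $2\nu$ other columns are nonzero, and they are bounded.

Each factor has $E\lambda_t=1$ and $E\lambda_t^3\le\exp(3|\mathbf y_t|^2/\sigma_0^2)\le C$, because convolution does not increase Rényi divergences. Let $z=\varepsilon L_j(W)$. For $\alpha\in[1,2]$ it follows that
$$Ez^\alpha=N^{\,rJ_j(\alpha)-\alpha\beta+o(1)} .$$
Also $E\lambda_t^\alpha\ge1$ and $E\lambda_t^\alpha\log^2\lambda_t\le C$. So $\log z$ has variance $O(h)$ under the tilted law $E_\alpha[\,\cdot\,]=E[z^\alpha\,\cdot\,]/Ez^\alpha$.

We have $\frac12\min(z,z^2)\le k(z)\le z^\alpha$, which gives the upper bound in (7). For the lower bound, let $\alpha$ minimize $Ez^\alpha$ over $[1,2]$. By Jensen's inequality,
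$$E\min(z,z^2)\ge Ez^\alpha\,\exp\big\{-(\alpha-1)E_\alpha(\log z)_+-(2-\alpha)E_\alpha(\log z)_-\big\}.$$
Optimality of $\alpha$ means that $E_\alpha\log z\le0$ if $\alpha>1$, and $E_\alpha\log z\ge0$ if $\alpha<2$. So the exponent is $O(\sqrt h)=o(\log N)$ in absolute value. This proves (7).

If $J_j\to J$ uniformly, then
$$\frac{\log H_\tau}{\log N}\to\min_{1\le\alpha\le2}\{1-\alpha\beta+rJ(\alpha)\}.$$
At $\alpha=1$ the expression in braces is $1-\beta>\zeta$. Hence the minimum exceeds $\zeta$ when $r>r^*$ and is below $\zeta$ when $r<r^*$. Theorem 1 completes the proof. $\square$
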